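# Random Walk Subgradient Descent with a Network-Free Leading Term for Lipschitz Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A token walks over $n$ agents to minimize the average of their convex, $G$-Lipschitz, possibly nonsmooth losses on a domain of diameter $D$. The walk is irreducible and has uniform stationary distribution. The standard error bound after $K$ visits is of order $GD\sqrt{\tau_{\rm mix}/K}$, where $\tau_{\rm mix}$ is the mixing time. We remove the network from this leading term. With at most $H$ stochastic subgradients per visit, an adaptive method has expected error $\mathcal O\big(GD(1/\sqrt{HK}+t_{\rm hit}\log n/K)\big)$, where $t_{\rm hit}$ is the hitting time. It does not know the transition matrix, and it stores $\mathcal O(1)$ vectors in the token and at each agent.

For symmetric transition matrices with eigenvalues $\lambda_j$, we show that the best possible second term is $GD\Lambda/K$ up to logarithmic factors, where $\Lambda^2=\sum_{j\ge2}(1-\lambda_j)^{-2}$. This upper bound uses the transition matrix and shared memory. The lower bound holds for randomized algorithms in high dimension when $K\ge t_{\rm hit}$. As a further consequence, the deterministic subgradient complexity of Lipschitz convex finite sums in high dimension is $\Theta(G^2D^2/\epsilon^2+nGD/\epsilon)$.

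## 1. Introduction

Place $n\ge2$ agents on the vertices $\mathcal V=\{1,\dots,n\}$ of a connected graph, and give agent $i$ a convex Lipschitz loss $f_i$. The agents want to solve

$$\min_{x\in\mathcal K} f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

A random walk method passes one token along a Markov chain $i_1,i_2,\dots$, which it cannot steer. Only the agent holding the token works. We allow at most $H$ subgradient calls per visit; the classical model is $H=1$. The available methods form three groups.

- (i) **Subgradient steps along the walk** (Johansson et al., 2010; Ram et al., 2009; Duchi et al., 2012; Dorfman & Levy, 2022). Their best general bound is $\tilde{\mathcal O}(GD\sqrt{\tau_{\rm mix}/K})$, against $GD/\sqrt K$ for independent sampling.
- (ii) **Communication sliding** (Lan et al., 2020; Scaman et al., 2018). These methods move the graph into a lower-order term, but every agent makes $(GD/\epsilon)^2$ calls. Executed by one token, they have leading term $GD\sqrt{n/(HK)}$.
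- (iii) **Variance reduction and splitting** (Mao et al., 2020; Hendrikx, 2023; Even, 2023). These need smooth losses or proximal oracles.

Sun, Li & Wang (2022) introduced adaptive step sizes to the first group. They asked how fast such a method can be, and left open both a lower bound and the use of several local iterations per communication. Their questions lead to ours:

*Can a slowly mixing walk have the same leading rate as independent sampling? Do local steps save communication when the losses are unrelated? Which part of the network's cost is unavoidable?*

For Lipschitz convex losses, the answer to the first two questions is yes. For symmetric walks and horizons beyond the hitting time, we answer the third up to logarithmic factors.

### 1.1. Notation

The norm $\|\cdot\|$ is Euclidean. We write $\Pi_{\mathcal K}$ for the projection onto $\mathcal K$, and $\Pi_r$ for the projection onto the centered ball of radius $r$. The point $x^*$ minimizes (1), and $\pi$ is the uniform distribution on $\mathcal V$. The letters $C$ and $c$ denote positive absolute constants. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

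### 1.2. Corrected random walk subgradient descent

A slow walk visits the agents unequally often. It also makes different agents query systematically different points. Algorithm 1 handles the first difficulty with a quota. For the second, each agent keeps a correction $u_i$ that drives the mean of its own query points toward the common mean. A pull toward the previous epoch's mean $y$ pays for learning these corrections. The constants $D$, $G_i$ and $G$ are defined in Section 2.

**Algorithm 1** Corrected Random Walk Subgradient Descent

```
Require: quota m, local steps H, bounds D, G_1,...,G_n;  β = G/D
Initialization: x = y = any point of the domain, v = 0, u_i = 0, ū = 0
for epoch e = 1, 2, ...
  Work tour (until every agent has been visited m times).
    At each of its first m visits, agent i repeats H times:
      step 1: obtain a stochastic subgradient g of f_i at x
      step 2: h = g + u_i − ū + β(x − y)
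      step 3: v ← v + ‖h‖²,  x ← Π_𝒦(x − D h/√(2v))    (no move if v = 0)
    step 4: when the tour ends, let x̄_i be the mean of agent i's mH
            query points, and set y to the mean of all nmH query points
  Settling tour (until every agent has been visited once).
    step 5: at its first visit, agent i sets u_i ← Π_{G_i}(u_i + β(x̄_i − y))
    step 6: the token accumulates ū = (1/n) Σ_i u_i
Output after K visits: the mean x̂ of the values of y from step 4
  (the initial point if there are none)
```

All means are running sums. The token and each agent therefore store a constant number of vectors and counters.

### 1.3. Comparison with existing theoretical works

| Reference | Error divided by $GD$ | Restrictions |
|---|---|---|
| Duchi et al. (2012); Dorfman & Levy (2022) | $\sqrt{\tau_{\rm mix}/K}$ | $H=1$ |
| Sliding, executed by one token | $\sqrt{n/(HK)}$ + lower order | |
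| Theorem 3.1 | $1/\sqrt{HK}+t_{\rm hit}/K$ | memory at the agents |
| Theorem 3.2 | $1/\sqrt{HK}+\Lambda/K$ | known symmetric walk, shared memory |
| Theorem 3.3 (lower bound) | $1/\sqrt{HK}+\Lambda/K$ | symmetric walk, $K\ge t_{\rm hit}$, high dimension |

*Table 1. Rates for Lipschitz convex losses, with logarithms omitted. Our terms $1/\sqrt{HK}$ carry no logarithm.*

Without a sparsity condition, the bound of Sun et al. (2022) scales as $\tau_{\rm mix}/\sqrt K$ and assumes smoothness.

The rate $\sqrt{\tau_{\rm mix}/K}$ is commonly called optimal because of a lower bound of Duchi et al. (2012). In that bound, an unknown sampling distribution hides the objective. In (1) the weights $1/n$ are given and the agents can count their visits, so the bound does not apply.

The usual analysis compares $f_{i_k}(x_k)$ with $f(x_k)$ and pays for the motion of $x_k$ during one mixing time. We instead apply Jensen's inequality separately to each agent. It is then enough that the agents' mean query points agree. The corrections enforce this at a total cost that does not grow with the number of epochs.

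### 1.4. More related works

**Markovian sampling.** Beznosikov et al. (2023) obtain accelerated rates for smooth problems with Markovian noise. Even (2023) proves hitting-time lower bounds when the average loss is smooth. Biyikoglu & Srikant (2026) prove $K^{-1/2}$ rates for mirror descent, with chain-dependent constants, through the Poisson equation. For transitive chains, $\Lambda$ is comparable to the intersection time of two walks (Peres et al., 2017).

**Finite sums and primal-dual methods.** The classical bounds for incremental subgradient methods lose a factor $n$ in oracle calls when the order is cyclic instead of random (Nedić & Bertsekas, 2001). Woodworth & Srebro (2016) determine finite-sum complexities with proximal oracles. The estimators of Asi et al. (2021) imitate proximal oracles, but they need occasional long local runs, which a fixed $H$ excludes.

Our corrections descend from the proximal method of multipliers (Rockafellar, 1976) and resemble the control variates of SCAFFOLD (Karimireddy et al., 2020). Here no local subproblem is solved. One online learner, shared by all agents, accounts for all the inexactness. Our lower bound adapts the alternating chains of Arjevani & Shamir (2015) and Woodworth & Srebro (2016).

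### 1.5. Our contributions

All results concern Lipschitz convex losses on a bounded domain.

- For every irreducible doubly stochastic walk, we obtain the leading term $GD/\sqrt{HK}$ with an absolute constant. The losses need not be similar.
- For symmetric walks and $K\ge t_{\rm hit}$, we determine the high-dimensional minimax error up to logarithmic factors in the network term.
- We determine the deterministic subgradient complexity of (1) in high dimension. To our knowledge, the best previous dimension-free upper bound was $\mathcal O(nG^2D^2/\epsilon^2)$.

## 2. Assumptions

**Assumption 1:** *The transition matrix $P$ is irreducible and doubly stochastic. The walk is independent of the oracle noise and of the algorithm's random choices.*

Let $\tau_j\ge1$ be the number of steps until the walk next visits $j$, and put $t_{\rm hit}=\max_{i,j}\mathbb E_i\tau_j$. Since $\mathbb E_j\tau_j=n$, we have $t_{\rm hit}\ge n$.

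**Assumption 1′:** *Assumption 1 holds and $P$ is symmetric.*

The Metropolis walk on any connected graph is an example. With eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, define

$$\Lambda=\Big(\sum_{j=2}^n(1-\lambda_j)^{-2}\Big)^{1/2}.$$

**Assumption 2:** *The set $\mathcal K\subset\mathbb R^d$ is convex and compact, with diameter at most $D$. Each $f_i$ is convex on $\mathcal K$.*

**Assumption 3:** *A call by agent $i$ at $x\in\mathcal K$ uses fresh randomness and returns $g$ with $\mathbb Eg\in\partial f_i(x)$ and $\mathbb E\|g\|^2\le G_i^2$. We put $G^2=\frac1n\sum_iG_i^2$.*

It follows that $f_i$ is $G_i$-Lipschitz on $\mathcal K$, and that every point of $\mathcal K$ has error at most $GD$.

## 3. Main Theory

### 3.1. Unknown network

**Theorem 3.1.** *Let Assumptions 1, 2 and 3 hold. For all $K,H\ge1$ and every starting agent, Algorithm 1 with $m=\lceil\sqrt{K/H}/n\rceil$ satisfies*

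$$\mathbb Ef(\hat x)-\min f\le C\,GD\left(\frac1{\sqrt{HK}}+\frac{t_{\rm hit}\ln(2n)}{K}\right).$$

The algorithm uses no information about the network except $n$. Take $GD=1$ and the lazy walk on a ring. The number of visits needed for error $\epsilon$ falls from the previous bound $\tilde{\mathcal O}(n^2/\epsilon^2)$ to $\mathcal O(1/(H\epsilon^2)+n^2\log n/\epsilon)$. On rapidly mixing graphs, the second term can exceed the classical bound at short horizons. The next result improves that term.

### 3.2. The optimal network term

Let Assumption 1′ hold, and let $G_i=G$ for all $i$. Let $W=2^L$ be the smallest power of two that is at least $2\ln(2n)/(1-\lambda_2)$. Then $L\ge1$. Define

$$Q=\Big(\frac{I+P}2\Big)^W,\qquad A_\ell=\sum_{r=0}^{2^\ell-1}P^r,\qquad c_i=\sum_jA_L(i,j)^2,\qquad C_*^2=\sum_ic_i,$$

$$M=16(L+1)\ln(8KW^2),\qquad \rho=\frac GD\,C_*\sqrt{14M},\qquad \alpha=\frac{\rho}{56LM}.$$

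Algorithm 2 works in epochs of $W$ visits, which need not reach every agent. Number the visits that belong to epochs consecutively by $k$. For $0\le\ell\le L$, cut them into *level-$\ell$ blocks* of $2^\ell$ visits.

Let $a_k^0$ be the mean of the $H$ points queried at visit $k$. For $\ell\ge1$, let $a_k^\ell$ be the mean of the points queried in the level-$\ell$ block preceding the one that contains $k$. In the first block, use the initial point. Throughout epoch $e$, the point $a_k^L$ has a constant value $y_e$.

For a level-$\ell$ block $b$ with $\ell<L$, let $i_b$ be its first agent. The difference $\Delta_b=a_k^\ell-a_k^{\ell+1}$ is the same for all $k\in b$. Put

$$q_e(i)=\sum_{\ell=0}^{L-1}\ \sum_{\substack{b\text{ of level }\ell\\ \text{in epoch }e}}A_\ell(i_b,i)\,\Delta_b,\qquad q_e^\circ(i)=q_e(i)-\frac1n\sum_jq_e(j). \tag{2}$$

**Algorithm 2** Multiscale Corrected Subgradient Descent

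```
Initialization: as in Algorithm 1
for each of ⌊K/(2W)⌋ consecutive slots of 2W visits
  step 1: from the slot's first agent i, wait Binomial(W, 1/2) steps,
          reaching j. Accept with probability 1/(2n Q(i,j)).
          If rejected, do nothing in this slot. If accepted, the W visits
          starting with the current one form the next epoch e.
  step 2: at visit k of the epoch, the current agent i performs steps 1–3
          of Algorithm 1, H times, with
              h = g + u_i − ū + ρ Σ_{ℓ=1..L} 2^(−ℓ) (x − a_k^ℓ)
  step 3: after the epoch, set u_i ← Π_G(u_i + (α/c_i) q°_e(i)) for every i,
          and recompute ū
Output: the mean x̂ of y_1,...,y_N, where N is the number of epochs
  (the initial point if N = 0)
```

Step 3 changes the corrections of agents that were not visited. All $n$ corrections must therefore be kept in shared memory or carried by the token.

**Theorem 3.2.** *Let Assumptions 1′, 2 and 3 hold with $G_i=G$. For all $K,H\ge1$ and every starting agent, Algorithm 2 satisfies*

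$$\mathbb Ef(\hat x)-\min f\le C\,GD\left(\frac1{\sqrt{HK}}+\frac{\Lambda\ln(2n)\ln^2(2K)}{K}\right).$$

### 3.3. Lower bound

Here an algorithm may be randomized, know $P$, observe the walk and use unlimited memory. At each visit it makes at most $H$ queries in $\mathcal K$ to the current agent. Each query returns the exact value and an exact subgradient.

**Theorem 3.3.** *Let Assumption 1′ hold, with $i_1\sim\pi$. Let $H\ge1$ and $K\ge t_{\rm hit}$. For all sufficiently large $d$ and every algorithm, there are convex $G$-Lipschitz losses on the ball of diameter $D$ in $\mathbb R^d$ such that*

$$\mathbb Ef(\hat x)-\min f\ge c\,GD\left(\frac1{\sqrt{HK}}+\frac{\Lambda}{K\ln^{3/2}(2n)}\right).$$

In this range of $K$, and up to logarithms, error $\epsilon$ therefore costs

$$\frac{G^2D^2}{H\epsilon^2}+\frac{\Lambda GD}{\epsilon}$$

visits. Local steps reduce communication linearly until $H$ reaches about $GD/(\Lambda\epsilon)$, and no further.

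| Lazy simple walk on | $\tau_{\rm mix}$ | $t_{\rm hit}$ | $\Lambda$ |
|---|---|---|---|
| ring | $n^2$ | $n^2$ | $n^2$ |
| 2-dimensional torus | $n$ | $n\log n$ | $n$ |
| 3-dimensional torus | $n^{2/3}$ | $n$ | $n^{2/3}$ |
| 3-regular expander | $\log n$ | $n$ | $\sqrt n$ |

*Table 2. Orders of magnitude. On the first two graphs, Algorithm 1 already matches the lower bound up to logarithms.*

## 4. Extension to Deterministic Orders and Sparse Gradients

The randomness of the walk affects Algorithm 1 only through the duration of its tours.

**Proposition 4.1.** *Let Assumptions 2 and 3 hold. Along any fixed sequence of visits that completes $N\ge1$ work tours, Algorithm 1 satisfies*

$$\mathbb Ef(\hat x)-\min f\le GD\left(\frac5{\sqrt{NnmH}}+\frac1N\right).$$

**Corollary 4.2.** *Consider convex $G$-Lipschitz losses on a ball of diameter $D$, with exact values and subgradients, and let $\epsilon\le cGD$. Over all dimensions, the worst-case number of component calls needed by the best deterministic algorithm is $\Theta(G^2D^2/\epsilon^2+nGD/\epsilon)$. The algorithm may choose its components freely, but the cyclic order attains the bound.*

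*Proof.* For the upper bound, use Proposition 4.1 with the cyclic order, $m=H=1$ and
$$N=\big\lceil\max\{100G^2D^2/(n\epsilon^2),\,2GD/\epsilon\}\big\rceil .$$
In high dimension, $\Omega(G^2D^2/\epsilon^2)$ calls are needed even for identical losses (Nemirovski & Yudin, 1983). Woodworth & Srebro (2016, Theorem 1) show that deterministic algorithms need $\Omega(nGD/\epsilon)$ calls for this class, even with a proximal oracle. ∎

The benefit of sparse gradients is also retained, provided the scales are known. Suppose coordinate $j$ has range at most $D_j>0$ on $\mathcal K$, and that $\mathbb Eg_j^2\le G_{ij}^2$ at agent $i$. Put $\bar G_j^2=\frac1n\sum_iG_{ij}^2>0$. In the variables $x_j\sqrt{\bar G_j/D_j}$, both $D^2$ and $G^2$ can be taken to be $\sum_j\bar G_jD_j$. Theorem 3.1 then holds with $GD$ replaced by $\sum_j\bar G_jD_j$. This is the constant of diagonal AdaGrad under independent sampling (Duchi et al., 2011).

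## 5. Concluding Remarks

For Lipschitz convex losses on a fixed network, slow mixing need not multiply the $1/\epsilon^2$ cost of the subgradient method. It adds a cost of order $1/\epsilon$. Three questions remain open:

1. Can the coefficient $\Lambda$ be attained with a small token and an unknown transition matrix?
2. What is the minimax error for $K<t_{\rm hit}$?
3. Is memory at the agents necessary for a network-free leading term when the token is small?

---

# Supplementary materials

## A. Proofs for an Unknown Network

### A.1. Technical lemmas

The first two lemmas are standard regret bounds, and the fourth is the moment bound of Kac and Khasminskii. All technical lemmas are proved in Section D.

**Lemma A.1.** *For any vectors $h_t$, the points generated by step 3 of Algorithm 1 satisfy $\sum_t\langle h_t,x_t-x^*\rangle\le D\big(2\sum_t\|h_t\|^2\big)^{1/2}$.*

**Lemma A.2.** *If $u_1=0$ and $u_{e+1}=\Pi_r(u_e+\eta q_e)$, then*
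$$\sum_e\langle u_e,q_e\rangle\ge r\Big\|\sum_eq_e\Big\|-\frac{r^2}{2\eta}-\frac\eta2\sum_e\|q_e\|^2 .$$

**Lemma A.3.** *Cut a sequence $x_t\in\mathcal K$ into complete consecutive blocks of length $b$. Let $a_t$ be the mean of the block preceding that of $t$, or a fixed point of $\mathcal K$ in the first block. Then*
$$\sum_t\langle x_t-a_t,x_t-x^*\rangle\ge\frac12\sum_t\|x_t-a_t\|^2-\frac{bD^2}2 .$$

**Lemma A.4.** *Let $\xi_r\ge0$ be adapted, with $\mathbb E[\sum_{r\ge s}\xi_r\mid\mathcal F_s]\le\kappa$ for every $s$. Then $X=\sum_r\xi_r$ satisfies $\mathbb Ee^{X/(2\kappa)}\le1+\mathbb EX/\kappa\le2$.*

**Lemma A.5.** *Under Assumption 1, from any start, the expected number of steps until every agent has been visited $m$ more times is at most $\mu=2nm+2t_{\rm hit}(1+\ln n)$.*

We also use the elementary bound
$$\mathbb E\frac1{Y+1}\le\frac2{s+1}\qquad\text{for }Y\sim{\rm Binomial}(s,1/2). \tag{3}$$

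### A.2. Proof of Proposition 4.1

Number the $T=NnmH$ calls by $t$. Call $t$ belongs to agent $i(t)$ and epoch $e(t)$. Let $y_e$, $u_{e,i}$ and $\bar u_e$ be the values used in work tour $e$, and let $\bar x_{e,i}$ be the means from that tour. Define
$$z_i=\frac1N\sum_e\bar x_{e,i},\qquad \Phi=\sum_t\|x_t-y_{e(t)}\|^2 .$$
Then $y_{e+1}=\frac1n\sum_i\bar x_{e,i}$ and $\hat x=\frac1N\sum_ey_{e+1}$. We bound the three parts of $\sum_t\langle h_t,x_t-x^*\rangle$ from below.

*Subgradients.* Agent $i$ makes $T/n$ calls, whose mean is $z_i$. By convexity,
$$\mathbb E\sum_t\langle g_t,x_t-x^*\rangle\ge\frac Tn\,\mathbb E\sum_i\big(f_i(z_i)-f_i(x^*)\big). \tag{4}$$

*Corrections.* Both $u_{e,i}-\bar u_e$ and $\bar x_{e,i}-y_{e+1}$ sum to zero over $i$. Hence
$$\sum_t\langle u_{e(t),i(t)}-\bar u_{e(t)},x_t-x^*\rangle=mH\sum_{e,i}\langle u_{e,i},\bar x_{e,i}-y_{e+1}\rangle .$$
The mean minimizes the sum of squared distances, so
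$$mH\sum_{e,i}\|\bar x_{e,i}-y_{e+1}\|^2\le mH\sum_{e,i}\|\bar x_{e,i}-y_e\|^2\le\Phi .$$
Lemma A.2, applied to each agent, shows that the corrections contribute at least
$$\frac Tn\sum_iG_i\|z_i-\hat x\|-\frac{nmHG^2}{2\beta}-\frac\beta2\Phi . \tag{5}$$

*The pull toward $y$.* By Lemma A.3, it contributes at least
$$\frac\beta2\Phi-\frac{\beta\, nmHD^2}2 . \tag{6}$$

Add (4), (5) and (6). The terms in $\Phi$ cancel, and $f_i(z_i)+G_i\|z_i-\hat x\|\ge f_i(\hat x)$. With $\beta=G/D$, Lemma A.1 gives
$$T\big(\mathbb Ef(\hat x)-\min f\big)\le D\Big(2\,\mathbb E\sum_t\|h_t\|^2\Big)^{1/2}+nmH\,GD .$$

Each of the three parts of $h_t$ has expected sum of squared norms at most $TG^2$. For the corrections, use $\sum_i\|u_i-\bar u\|^2\le\sum_i\|u_i\|^2\le nG^2$. By Minkowski's inequality, the first term on the right is at most $3\sqrt2\,GD\sqrt T$. Dividing by $T$ completes the proof. ∎

### A.3. Proof of Theorem 3.1

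Let $N$ be the number of completed work tours and put $N'=\max(N,1)$. Condition on the walk. Proposition 4.1, or the trivial bound when $N=0$, bounds the error by $GD\big(5/\sqrt{N'nmH}+1/N'\big)$.

Cut time into windows of $w=\lceil2\mu\rceil+1$ visits. By Lemma A.5 and Markov's inequality, each window visits every agent $m$ times with conditional probability at least $1/2$. At least one tour ends in every such window. Thus the number $Y$ of completed tours stochastically dominates ${\rm Binomial}(\lfloor K/w\rfloor,1/2)$. Since $N'\ge(Y+1)/3$, inequality (3) gives $\mathbb E[1/N']\le6w/K$.

Put $\epsilon_0=1/\sqrt{HK}+t_{\rm hit}\ln(2n)/K$. The choice of $m$ gives $\sqrt{K/H}\le nm\le\sqrt{K/H}+n$. Hence $w/K\le C\epsilon_0$ and $1/(nmH)\le\epsilon_0$. By Jensen's inequality, both terms in the error bound have expectation at most $C\,GD\epsilon_0$. ∎

## B. Proofs for the Optimal Network Term

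### B.1. Technical lemmas

Put $\kappa=4(L+1)$. For two blocks $b,b'$ of the same level $\ell<L$ in one epoch, define
$$\Gamma_{bb'}=\sum_i\frac{A_\ell(i_b,i)A_\ell(i_{b'},i)}{c_i}.$$
Let $\Gamma$ be the largest row sum $\sum_{b'}\Gamma_{bb'}$ over all levels and blocks of that epoch.

**Lemma B.1.** *For every $j\in\mathcal V$, we have $\sum_iA_L(j,i)^2/c_i\le\kappa$. Moreover, $c_i\ge W^2/n$ and $W\le C_*\le5\Lambda\ln(2n)$.*

**Lemma B.2.** *We always have $\Gamma\le W\kappa$. If the epoch is a stationary path, then $\mathbb P(\Gamma>M)\le1/(KW)$.*

### B.2. Proof of Theorem 3.2

We have $W\le4\Lambda\ln(2n)$. If $K<2W$, the theorem follows from the trivial bound $GD$. Assume $K\ge2W$.

**Independent epochs.** The nontrivial eigenvalues of $Q$ lie between $0$ and $e^{-(1-\lambda_2)W/2}\le1/(2n)$. So $Q(i,j)\ge1/(2n)$, and step 1 is well defined. Given the past, a slot is accepted at agent $j$ with probability exactly $1/(2n)$.

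It follows that $N\sim{\rm Binomial}(\lfloor K/(2W)\rfloor,1/2)$. Given the acceptance pattern, the epochs are independent stationary paths. Condition on a pattern with $N\ge1$, and write $\mathbb E_e$ for expectation given the epochs before $e$.

**The size of $q_e$.** For $q:\mathcal V\to\mathbb R^d$, put
$$|q|_1=\sum_i\|q(i)\|,\qquad |q|_c^2=\sum_i\|q(i)\|^2/c_i .$$
Cauchy–Schwarz gives $|q|_1\le C_*|q|_c$. Let $x_{k,s}$ be the $s$-th query at visit $k$, and define
$$\Phi_e^\ell=\frac{2^{-\ell}}H\sum_{k\in e}\sum_{s=1}^H\|x_{k,s}-a_k^\ell\|^2,\qquad \Phi_e=\sum_{\ell=1}^L\Phi_e^\ell\le WD^2,\qquad V=D^2+\mathbb E\sum_e\Phi_e .$$

At a level $\ell\ge1$, we have $\sum_b\|\Delta_b\|^2\le2\Phi_e^\ell+4\Phi_e^{\ell+1}$. At level $0$, the sum is at most $2\Phi_e^1$.

The level-$\ell$ part of (2) has squared $|\cdot|_c$-norm $\sum_{b,b'}\Gamma_{bb'}\langle\Delta_b,\Delta_{b'}\rangle$. This is at most $\Gamma\sum_b\|\Delta_b\|^2$, because the matrix is symmetric and nonnegative. Combining the $L$ levels gives $|q_e|_c^2\le6L\Gamma\Phi_e$. Lemma B.2 and $N\le K/W$ now yield
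$$\mathbb E\sum_e|q_e|_c^2\le6LM\,\mathbb E\sum_e\Phi_e+6L\kappa D^2\le6LMV .$$

The rows of $A_\ell$ sum to $2^\ell$, so
$$\sum_iq_e(i)=\sum_{k\in e}(a_k^0-y_e)=W(y_{e+1}-y_e). \tag{7}$$
Since $c_i\ge W^2/n$, it follows that $|q_e-q_e^\circ|_c^2\le\|y_{e+1}-y_e\|^2\le\Phi_e^L$. With $B=14LM$, we obtain
$$\mathbb E\sum_e|q_e|_c^2\le BV,\qquad \mathbb E\sum_e|q_e^\circ|_c^2\le BV. \tag{8}$$

**Jensen's inequality at each agent.** Define
$$r_e(i)=\sum_{k\in e:\,i_k=i}(a_k^0-y_e).$$
This is the sum (2) with $A_\ell(i_b,i)$ replaced by the actual number of visits to $i$ in block $b$. At level $0$ the two coefficients are equal. At higher levels, $\Delta_b$ is known before the block starts, and $A_\ell(i_b,i)$ is the expected number of visits given the past and $i_b$. Therefore
$$\mathbb E_er_e=\mathbb E_eq_e=:\bar q_e .$$

Each agent receives $W/n$ visits per epoch in conditional expectation. Hence
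$$z_{e,i}:=y_e+\frac nW\bar q_e(i)=\frac nW\,\mathbb E_e\sum_{k\in e:\,i_k=i}a_k^0$$
is an average of points of $\mathcal K$, and
$$\frac Wnf_i(z_{e,i})\le\mathbb E_e\sum_{k\in e:\,i_k=i}f_i(a_k^0).$$

The mean of $z_{e,i}$ over $e$ differs from $\hat x$ by $\frac n{NW}\sum_e\bar q_e(i)$. Also $\mathbb E_e\sum_{k\in e}f_{i_k}(x^*)=W\min f$. Convexity and the Lipschitz property give
$$NW\big(\mathbb Ef(\hat x)-\min f\big)\le\frac1H\,\mathbb E\sum_{k,s}\langle g_{k,s},x_{k,s}-x^*\rangle+G\,\mathbb E\Big|\sum_e\bar q_e\Big|_1. \tag{9}$$

The terms $q_e-\bar q_e$ are martingale differences. By their orthogonality, together with (7) and (8),
$$G\,\mathbb E\Big|\sum_e\bar q_e\Big|_1\le G\,\mathbb E\Big|\sum_eq_e^\circ\Big|_1+GDW+GC_*\sqrt{BV}. \tag{10}$$
The last term is at most $\rho V/8+2G^2C_*^2B/\rho$.

**The regret inequality.** Consider $\frac1H\mathbb E\sum_{k,s}\langle h_{k,s},x_{k,s}-x^*\rangle$. In epoch $e$, the corrections contribute the expectation of
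$$\sum_i\langle u_{e,i}-\bar u_e,r_e(i)\rangle+\Big\langle\sum_{k\in e}(u_{e,i_k}-\bar u_e),\,y_e-x^*\Big\rangle .$$
The second term has conditional mean zero. The first has the same conditional mean as $\sum_i\langle u_{e,i},q_e^\circ(i)\rangle$. Apply Lemma A.2 with $\eta=\alpha/c_i$, and use (8) and $\alpha=\rho/(4B)$. In total, the corrections contribute at least
$$G\,\mathbb E\Big|\sum_eq_e^\circ\Big|_1-\frac{2G^2C_*^2B}\rho-\frac{\rho V}8. \tag{11}$$

Let $\phi_{k,s}=\rho\sum_{\ell=1}^L2^{-\ell}(x_{k,s}-a_k^\ell)$. By Lemma A.3 at each level, these vectors contribute at least
$$\frac{\rho V}2-\frac{\rho(L+1)D^2}2. \tag{12}$$

Cauchy–Schwarz gives $\mathbb E\sum\|\phi_{k,s}\|^2\le\rho^2HV$. The subgradients and the centered corrections each have expected sum of squared norms at most $NWHG^2$. By Lemma A.1, the whole expression is at most
$$2\sqrt2\,GD\sqrt{NW/H}+\sqrt2\,\rho D\sqrt V\le3GD\sqrt{NW/H}+\frac{\rho V}8+4\rho D^2. \tag{13}$$

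**Conclusion.** Combine (9)–(13). The terms in $q^\circ$ cancel, and $V$ has total coefficient $-\rho/8$. Thus
$$
\begin{aligned}
NW\big(\mathbb Ef(\hat x)-\min f\big)&\le3GD\sqrt{NW/H}+5L\rho D^2+\frac{4G^2C_*^2B}\rho+GDW\\
&\le3GD\sqrt{NW/H}+10\,GD\,LC_*\sqrt{14M}.
\end{aligned}
$$
When $N=0$, the resulting error bound holds trivially with $N$ replaced by $1$. By (3), $\mathbb E[1/\max(N,1)]\le8W/K$. Finally, $L\sqrt M\le C\ln^2(2K)$ and $C_*\le5\Lambda\ln(2n)$. Averaging over $N$ proves the theorem. ∎

## C. Proofs for the Lower Bound

### C.1. Technical lemmas

Let $Z$ be the pseudoinverse of $I-P$. It is symmetric, its rows sum to zero, and its Frobenius norm is $\Lambda$.

For disjoint nonempty $U,U'\subset\mathcal V$, let ${\rm cap}(U,U')$ be the probability that a stationary walk is now in $U$ and next visits $U\cup U'$ in $U'$. We use two classical facts about reversible chains (Aldous & Fill, 2002, Chapters 2 and 3). The first is the Dirichlet principle:
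$${\rm cap}(U,U')=\min\{\mathcal D(\chi,\chi):\chi|_U=1,\ \chi|_{U'}=0\},$$
$$\mathcal D(\chi,\psi)=\frac1{2n}\sum_{i,j}P_{ij}(\chi_i-\chi_j)(\psi_i-\psi_j)=\frac1n\chi^\top(I-P)\psi .$$
The second is ${\rm cap}(\{i\},\{j\})=1/(\mathbb E_i\tau_j+\mathbb E_j\tau_i)$. Together they imply ${\rm cap}(U,U')\ge1/(2t_{\rm hit})$.

**Lemma C.1.** *There are disjoint sets $S_a\subset\mathcal V$ such that the numbers $\omega_a=\|Z\mathbf 1_{S_a}\|_\infty$ are positive and satisfy $\sum_a\omega_a^2\ge\Lambda^2/(4+8\ln n)$.*

**Lemma C.2.** *Let $\omega=\|Z\mathbf 1_S\|_\infty>0$ and $J=2\lceil\log_2n\rceil+1$. There are disjoint nonempty sets $U,U'$ such that*
$${\rm cap}(U,U')\le\frac{2Jw}\omega,\qquad w=\min\{\pi(S\cap U),\,\pi(S)\pi(U')\}.$$

### C.2. Proof of Theorem 3.3

Center the ball at zero and put $R=D/2$. We give one instance for each term. The harder instance gives at least half their sum.

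**Hidden coordinates.** Each instance depends on some number $\nu$ of distinct coordinates of $x$. Their positions are chosen uniformly at random, independently of the walk. We reveal these positions on a schedule that depends only on the walk. Consider a *truncated run*, whose answers use only revealed coordinates.

A point of $\mathcal K$ has at most $R^2/\delta^2$ coordinates of absolute value at least $\delta$. Given the walk, the algorithm's randomness and the revealed positions, each unrevealed position is uniform on at least $d-\nu$ coordinates.

Call the run *good* if every query, and the output, has absolute value below $\delta$ at all hidden coordinates that were unrevealed when it was chosen. A union bound shows that the run fails to be good with probability at most
$$\frac{(HK+1)\,\nu R^2}{\delta^2(d-\nu)} .$$
For large $d$ this is at most $1/4$. In both instances a good truncated run coincides with the true run. It suffices to bound the error averaged over positions, since some fixed choice then does at least as badly.

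**The first term.** This is the classical construction. Put $\nu=HK+1$ and $\delta=R/(2\sqrt\nu(2\nu+1))$. With hidden coordinates $z_1,\dots,z_\nu$, give every agent the loss
$$G\max_{r\le\nu}(z_r-2\delta r).$$
The oracle returns the gradient of the first maximizing term.

In the truncated run, the answer to call $t$ reveals $z_t$ and omits the terms $r>t$. In a good run these terms are strictly smaller than term $t$, so the answers are correct. The output then has value at least $-G(2\nu+1)\delta$, whereas $\min f\le-GR/\sqrt\nu$. The expected error is at least $3GR/(8\sqrt\nu)$.

**The network term.** Take $S_a,\omega_a$ from Lemma C.1, and the corresponding $U_a,U_a',w_a$ from Lemma C.2. Write ${\rm cap}_a={\rm cap}(U_a,U_a')$ and set
$$\nu_a=\lceil8K\,{\rm cap}_a\rceil+1,\qquad R_a=\frac{R\,\omega_a}{(\sum_{a'}\omega_{a'}^2)^{1/2}},\qquad b_a=\frac{R_a}{\sqrt{\nu_a}},\qquad \delta=\min_a\frac{b_a}{4\nu_a+2}.$$
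Since $K\ge t_{\rm hit}$, we have $K\,{\rm cap}_a\ge1/2$. Hence
$$\nu_a\le12K\,{\rm cap}_a\le24KJw_a/\omega_a. \tag{14}$$

Chain $a$ has hidden coordinates $z_{a,1},\dots,z_{a,\nu_a}$ and the constant $z_{a,0}=b_a$. Its *links* are
$$\ell_{a,r}(x)=\max\{0,\ z_{a,r-1}-z_{a,r}-2\delta\},\qquad1\le r\le\nu_a .$$
Define
$$f_i=\frac G{\sqrt2}\sum_a\frac1{\sqrt{\nu_a}}\Big(\mathbf 1_{S_a\cap U_a}(i)\sum_{r\text{ odd}}\ell_{a,r}+\pi(S_a)\mathbf 1_{U_a'}(i)\sum_{r\text{ even}}\ell_{a,r}\Big).$$
The oracle differentiates the strictly positive links.

An agent holds at most one parity of each chain, and links of one parity use disjoint coordinates. The sets $S_a$ are disjoint and $\sum_a\pi(S_a)^2\le1$. Therefore each $f_i$ is convex and $G$-Lipschitz. Setting $z_{a,r}=b_a$, and all other coordinates to zero, gives a point of norm $R$ and value zero. So $\min f=0$.

Let $p_a$ count the revealed coordinates of chain $a$, starting from zero. At the beginning of a visit, if the agent holds link $p_a+1$, reveal $z_{a,p_a+1}$ and increase $p_a$ by one. After this, the agent does not hold link $p_a+1$. Each of its links thus either has $r\le p_a$ or involves only unrevealed coordinates. The truncated run omits links of the second kind. In a good run they vanish near every query, so the answers are correct.

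Let $N_a$ count the times $k\le K$ at which $i_k\in U_a$ and the next visit to $U_a\cup U_a'$ is in $U_a'$. Revelations alternate between these two sets, so $p_a\le2N_a+1$. By stationarity, $\mathbb EN_a=K\,{\rm cap}_a$. Markov's inequality shows that $p_a<\nu_a$ at the end with probability at least $3/4$.

For each $a$, then, with probability at least $1/2$ the run is good and the output has $z_{a,\nu_a}<\delta$. In that case
$$\sum_r\ell_{a,r}(\hat x)\ge b_a-(2\nu_a+1)\delta\ge b_a/2 .$$
All links are nonnegative, and each link of chain $a$ has weight at least $Gw_a/\sqrt{2\nu_a}$ in $f$. Using (14),
$$\mathbb Ef(\hat x)\ge\frac G{4\sqrt2}\sum_a\frac{w_aR_a}{\nu_a}\ge\frac{GR}{96\sqrt2\,KJ}\Big(\sum_a\omega_a^2\Big)^{1/2}.$$
Lemma C.1 completes the proof. ∎

## D. Proofs of the Technical Lemmas

### D.1. Proof of Lemma A.1

Discard any initial zero vectors and put $\eta_t=D/\sqrt{2v_t}$. Projection is nonexpansive, so
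$$\langle h_t,x_t-x^*\rangle\le\frac{\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2}{2\eta_t}+\frac{\eta_t}2\|h_t\|^2 .$$
The step sizes do not increase, so the fractions sum to at most $D^2/(2\eta_T)$. For the remaining terms, use $\sum_t\|h_t\|^2/\sqrt{v_t}\le2\sqrt{v_T}$. ∎

### D.2. Proof of Lemma A.2

For $\|u\|\le r$, we have
$$\|u_{e+1}-u\|^2\le\|u_e-u\|^2+2\eta\langle u_e-u,q_e\rangle+\eta^2\|q_e\|^2 .$$
Sum over $e$, and choose $u$ of norm $r$ in the direction of $\sum_eq_e$. ∎

### D.3. Proof of Lemma A.3

Use the identity
$$2\langle x_t-a_t,x_t-x^*\rangle=\|x_t-a_t\|^2+\|x_t-x^*\|^2-\|a_t-x^*\|^2 .$$
Over a block with mean $a'$, the middle terms sum to at least $b\|a'-x^*\|^2$. This cancels the last terms of the next block. Only the last terms of the first block remain, and they sum to at least $-bD^2$. ∎

### D.4. Proof of Lemma A.4

We have $X^p\le p!\sum_{r_1\le\dots\le r_p}\xi_{r_1}\cdots\xi_{r_p}$. Sum over $r_p$ conditionally on $\mathcal F_{r_{p-1}}$, and repeat. This gives $\mathbb EX^p\le p!\,\kappa^{p-1}\mathbb EX$. Now sum the exponential series. ∎

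### D.5. Proof of Lemma A.5

Lemma A.4 with $\xi_r=\mathbf 1\{r<\tau_j\}$, $r\ge0$, gives
$$\mathbb E_ie^{\tau_j/(2t_{\rm hit})}\le e^{\mathbb E_i\tau_j/t_{\rm hit}}.$$
The time $X_j$ of the $m$-th further visit to $j$ is a sum of $m$ independent times. The first has mean at most $t_{\rm hit}$, and the others have mean $n$. Therefore
$$\exp\Big(\frac{\mathbb E\max_jX_j}{2t_{\rm hit}}\Big)\le\sum_j\mathbb Ee^{X_j/(2t_{\rm hit})}\le n\,e^{1+nm/t_{\rm hit}} .$$
Taking logarithms proves the lemma. ∎

### D.6. Proof of Lemma B.1

Fix a nonempty $S\subset\mathcal V$. Let $\eta$ be the distribution of the first point of $S$ reached from $j$, counting time zero. The strong Markov property gives
$$A_L(j,i)\le\sum_{z\in S}\eta(z)A_L(z,i)\qquad(i\in S).$$
By convexity, $\sum_{i\in S}A_L(j,i)^2\le\max_{z\in S}c_z$.

Since $1\le c_i\le W^2$, the sets $\{i:4^r\le c_i<4^{r+1}\}$ for $0\le r\le L$ cover $\mathcal V$. Each contributes at most $4$ to $\sum_iA_L(j,i)^2/c_i$. This proves the first claim.

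The rows of $A_L$ sum to $W$, so $c_i\ge W^2/n$. Since $W$ is even,
$$W^2\le C_*^2=W^2+\sum_{j\ge2}\Big(\frac{1-\lambda_j^W}{1-\lambda_j}\Big)^2\le W^2+\Lambda^2 .$$
Finally, use $W\le4\Lambda\ln(2n)$. ∎

### D.7. Proof of Lemma B.2

We have $0\le A_\ell\le A_L$ entrywise. Cauchy–Schwarz and Lemma B.1 give $\Gamma_{bb'}\le\kappa$, and hence $\Gamma\le W\kappa$.

Fix a block $b$ of level $\ell$ and condition on $i_b$. Put $\varphi(j)=\sum_iA_\ell(i_b,i)A_\ell(j,i)/c_i$. The first agents of $b$ and of the later blocks form a chain with transition matrix $P^{2^\ell}$. From any state $j$, the expected sum of $\varphi$ over at most $W/2^\ell$ consecutive states of this chain is at most
$$\sum_i\frac{A_\ell(i_b,i)A_L(j,i)}{c_i}\le\kappa .$$
By Lemma A.4, the sum $\sum_{b'\ge b}\Gamma_{bb'}$ exceeds $M/2$ with probability at most $2e^{-M/(4\kappa)}$. Stationarity and reversibility give the same bound for $\sum_{b'\le b}\Gamma_{bb'}$. There are fewer than $2W$ blocks, so
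$$\mathbb P(\Gamma>M)\le8We^{-M/(4\kappa)}=\frac1{KW}.\qquad∎$$

### D.8. Proof of Lemma C.1

Sort the absolute values of the entries of $Z$ as $\zeta_1\ge\dots\ge\zeta_{n^2}$. Some $r$ satisfies $r\zeta_r^2\ge\Lambda^2/(1+2\ln n)$. For one sign $\sigma$, the symmetric relation $\sigma Z_{ij}\ge\zeta_r$ contains at least $r/2$ ordered pairs.

Repeat the following until no related pair remains. Among the remaining vertices, choose one with the most remaining neighbors in this relation, counting loops. Call these neighbors $S_a$ and delete them.

This step removes at most $2|S_a|^2$ ordered pairs, so $\sum_a|S_a|^2\ge r/4$. The row of the chosen vertex shows that $\omega_a\ge\zeta_r|S_a|$. Hence $\sum_a\omega_a^2\ge r\zeta_r^2/4$. ∎

### D.9. Proof of Lemma C.2

We use truncation between level sets, as in Maz'ya's capacitary inequalities. The function $\psi=Z\mathbf 1_S$ has mean zero, so $\max\psi-\min\psi\ge\omega$. Also $(I-P)\psi=\mathbf 1_S-\pi(S)$. The left side is nonnegative at a maximizer of $\psi$, so every maximizer lies in $S$.

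On $[\min\psi,\max\psi]$, define
$$p(\theta)=\pi(S\cap\{\psi\ge\theta\}),\qquad p'(\theta)=\pi(S)\,\pi(\psi\le\theta).$$
Both functions are positive and monotone, and each varies by a factor of at most $n$. Cut the interval into $J$ equal parts. On at least one part $[s,t]$, we have both $p(s)\le2p(t)$ and $p'(t)\le2p'(s)$.

Put $U=\{\psi\ge t\}$ and $U'=\{\psi\le s\}$, so that $w=\min\{p(t),p'(s)\}$. For $\theta\in[s,t]$,
$$
\begin{aligned}
\mathcal D(\mathbf 1_{\{\psi>\theta\}},\psi)&=\pi(S\cap\{\psi>\theta\})-\pi(S)\pi(\psi>\theta)\\
&=\pi(S)\pi(\psi\le\theta)-\pi(S\cap\{\psi\le\theta\}).
\end{aligned}
$$
The first expression is at most $p(s)$ and the second is at most $p'(t)$. Their common value is therefore at most $2w$.

Let $\chi=\int_s^t\mathbf 1_{\{\psi>\theta\}}\,d\theta$. It is a nondecreasing $1$-Lipschitz function of $\psi$, so
$$\mathcal D(\chi,\chi)\le\mathcal D(\chi,\psi)\le2w(t-s).$$
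The Dirichlet principle, applied to $\chi/(t-s)$, gives ${\rm cap}(U,U')\le2w/(t-s)\le2Jw/\omega$. ∎
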